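# Global Optimality and Recovery Guarantees for Structure Amplification on Multi-layer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A network often carries several layers of communities, and the strong layers can conceal the weak ones. HICODE looks for the weak layers by reducing those already found. Xin et al. proved that a "suitable" reduction of the other ground truth layers raises the modularity of a target layer, and conjectured that ReduceEdge and ReduceWeight are suitable under some restrictions. We show that these methods need not be suitable, but that the increase holds for every monotone reduction, including theirs. An increase can still leave the target hidden, so we determine the global modularity maximizers of the reduced network. In particular, equalizing the densities on the intersections of the reduced layers makes the strongest unreduced layers the only maximizers. Finally, we analyze HICODE with this reduction on the random graph, where it must reduce its own imperfect estimates. It recovers, in polynomial time, every layer that any algorithm can recover with a vanishing fraction of errors. The error exponent of each layer is optimal up to a constant factor, however strong the other layers are.

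## 1 Introduction

The same people can be grouped by family, by workplace and by hobby, and each grouping contributes edges to one social network. A community detection algorithm usually reports the grouping that contributes most. He et al. (2018) call the weaker groupings hidden communities and propose HICODE to find them. HICODE runs a base algorithm, typically a modularity optimizer, reduces the edges inside the communities it returns, and repeats.

The theory of HICODE has followed the modularity of one partition, the target layer. Bao et al. (2020) show that on two layers this number increases under each of the three reducing methods of HICODE. They also show that RemoveEdge makes the target optimal among partitions with the same number of communities. Wang et al. (2021) study a local version of the method. Xin et al. (2021) prove the increase for any number of layers, under a suitability hypothesis that they leave as a conjecture for ReduceEdge and ReduceWeight. Their theorem concerns expected edge counts and assumes that the reduced layers are known exactly.

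For a single layer, modularity maximizers are close to the planted partition (Bickel and Chen, 2009), and so are near-maximizers (Bhamidi et al., 2026). A multi-layer model can also be treated as a general block model whose blocks are the intersections of communities. Sharp recovery results are known for that model (Abbe and Sandon, 2015; Liu et al., 2026; Zhou, 2026). They assume that the nonzero block probabilities have the same order, which excludes a very sparse layer lying beneath dense ones.

In this work, we strengthen the theorem of Xin et al. in three ways. First, we replace suitability by a weaker condition that all three reducing methods satisfy (Theorem 5). Second, we compare the layers with all other partitions and identify the global maximizers (Theorem 7). Third, we prove that HICODE, with a reduction we call Equalize, finds the layers from the sampled graph alone (Theorem 9). Let $p_l$ be the edge probability of layer $l$ and $p_0$ that of the noise. The fraction of nodes misplaced in layer $l$ is at most

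$$\exp\left(-c\,\frac{np_l^2}{p_l+p_0}\right),$$

where $c$ depends only on the numbers of communities. For example, without noise, three layers with probabilities $1/2$, $n^{-1/2}$ and $(\log\log n)/n$ are all recovered. The bound is optimal apart from the value of $c$, which we do not determine.

Section 2 sets up the model and the reducing methods. Section 3 uses three layers to show what can go wrong. Section 4 treats any number of layers, Section 5 proves recovery, and Section 6 concludes.

## 2 Preliminary

We recall modularity, the model and the algorithm, and then compute the eigenvalues used throughout.

### 2.1 Modularity

A network is a nonzero symmetric nonnegative $n\times n$ matrix $H$. We identify a partition with the matrix $Y$ whose entry $Y_{uv}$ is 1 if $u,v$ share a part and 0 otherwise. We write $J$ for the all-ones matrix and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

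**Definition 1 (Modularity).** The modularity of $Y$ on $H$ is

$$Q_H(Y)=\frac{\langle B(H),Y\rangle}{\mathbf 1^\top H\mathbf 1},\qquad B(H)=H-\frac{(H\mathbf 1)(H\mathbf 1)^\top}{\mathbf 1^\top H\mathbf 1}.$$

Every partition lies in the set $\mathcal Y$ of positive semidefinite, entrywise nonnegative matrices with unit diagonal. This is the relaxation used by Chen et al. (2018), and we define $Q_H$ on all of it.

### 2.2 Stochastic Block Model

**Definition 2 (Multi-layer stochastic block model).** Let $L\ge2$, $n_l\ge2$, $p_l\in(0,1]$ and $p_0\in[0,1)$. Each node $u$ has a label $x(u)\in\Omega=[n_1]\times\dots\times[n_L]$. Layer $l$ is the partition $X_l$ given by the coordinate $x_l$. The sampled graph $A$ joins distinct nodes independently with probabilities

$$W_{uv}=1-(1-p_0)\prod_{l=1}^L\bigl(1-p_lX_l(u,v)\bigr).$$

The nodes with a given label form a *cell*. The model is *balanced* if all cells have the same size.

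Like Xin et al., we first work with expected edge counts and allow self-loops. Thus, until Section 5, the network is the matrix $W$ of a balanced model. Expressions in the $X_l$ are read entrywise.

### 2.3 The HICODE Algorithm

In each round, the identification stage of HICODE reduces the partitions found so far and runs the base algorithm on the result. Let $R\subsetneq[L]$ be the set of reduced layers. The *pattern* of a pair is $T_{uv}=\{j\in R:X_j(u,v)=1\}$. A reducing method is a function $K:2^R\to[0,1]$, and it produces the network $W^K_{uv}=K(T_{uv})W_{uv}$.

- **RemoveEdge** has $K(\emptyset)=1$ and $K(T)=0$ otherwise.
- **ReduceEdge and ReduceWeight** have $K(T)=\prod_{j\in T}q_j$. Here $q_j$ is the mean weight between the communities of layer $j$, divided by the mean weight within them. Either all $q_j$ are measured on $W$, or each is measured after the preceding layers have been reduced. Our results cover both conventions.
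- **Equalize** has $K(T)=d(\emptyset)/d(T)$, where $d(T)$ is the mean of $W$ over the pairs with pattern $T$. Explicitly,

$$d(T)=1-gF(T),\qquad F(T)=\prod_{j\in T}(1-p_j),\qquad g=(1-p_0)\prod_{l\notin R}\Bigl(1-\frac{p_l}{n_l}\Bigr).\tag{1}$$

Xin et al. describe the aim of reduction as bringing each edge set down to the background density, and Equalize does exactly this. It agrees with ReduceWeight when $|R|=1$.

They call $K$ *suitable* if $P(T)\le P(T')$ implies $K(T)\ge K(T')$, where $P=1-F$. We call $K$ *monotone* if $T\subseteq T'$ implies $K(T)\ge K(T')$. Every suitable method is monotone, and Equalize is suitable.

### 2.4 Eigenvalues for the Intersection of Layers

For $S\subseteq[L]$, let $V_S$ be spanned by the vectors $u\mapsto\prod_{j\in S}f_j(x_j(u))$ in which each $f_j$ has mean zero. Let $V_\perp$ consist of the vectors summing to zero on every cell. These spaces decompose $\mathbb R^n$ orthogonally. With $\Pi_S$ the projection onto $V_S$, put $w_S=\operatorname{tr}(\Pi_SY)/n$, and define $w_\perp$ likewise. For $Y\in\mathcal Y$ these weights are nonnegative and sum to 1.

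Call $H$ *layered* if $H_{uv}$ is a function of $X_1(u,v),\dots,X_L(u,v)$. Such a matrix is a linear combination of tensor products of identity and all-ones matrices. It vanishes on $V_\perp$ and acts as a scalar on each $V_S$. Let $\rho_S$ be this scalar divided by the row sum of $H$. We write $\rho_l,w_l$ for $S=\{l\}$, and set

$$Q_l=Q_H(X_l),\qquad \nu_j=\frac1{n_j-1},\qquad \varphi_j(r)=\frac{1-r}{n_j-1+r}\in[0,\nu_j]\quad(0\le r\le1).$$

**Lemma 3.** A layered network satisfies $Q_H(Y)=\sum_{S\ne\emptyset}\rho_Sw_S$ and $\rho_l=(1+\nu_l)Q_l$. The network $\prod_j(1-(1-r_j)X_j)$ has $\rho_S=\prod_{j\in S}(-\varphi_j(r_j))$.

*Proof.* The row sums of $H$ are equal, so $B(H)$ is $H$ with its component on $V_\emptyset$ removed. The only nonzero weights of $X_l$ are $w_\emptyset=1/n_l$ and $w_l=1/(1+\nu_l)$. In the last claim, the $j$-th tensor factor $J-(1-r_j)I$ has eigenvalue $n_j-1+r_j$ on constants and $-(1-r_j)$ on their complement. ∎

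Now let $K(T)=\prod_{j\in T}q_j$, with $q_j=1$ for $j\notin R$. Put

$$\theta_j(q)=1-\frac{p_jq}{n_j-1+q},\quad Z=(1-p_0)\prod_j\theta_j(q_j),\quad \xi_j=\varphi_j(q_j),\quad \zeta_j=\varphi_j\bigl(q_j(1-p_j)\bigr).$$

Then $W^K$ is the product network with $r_j=q_j$, minus $1-p_0$ times the one with $r_j=q_j(1-p_j)$. The row sum of the second term is $Z$ times that of the first. Hence, for $S\neq\emptyset$,

$$(1-Z)\rho_S=(-1)^{|S|+1}\Bigl(Z\prod_{j\in S}\zeta_j-\prod_{j\in S}\xi_j\Bigr).\tag{2}$$

Averaging the same expression over the layers other than $j$ gives the factors of ReduceEdge and ReduceWeight:

$$q_j=\frac{\beta_j}{p_j+(1-p_j)\beta_j}\in(0,1),\qquad \beta_j=1-(1-p_0)\prod_{i\ne j}\theta_i(q_i').\tag{3}$$

Here $q_i'=q_i$ if layer $i$ is already reduced when $q_j$ is measured, and $q_i'=1$ otherwise. In particular, all the methods above are monotone.

## 3 Theoretical Analysis on Three Layers

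Three layers are enough to show that suitability is too strong a hypothesis, and that an increase in modularity does not ensure detection.

**Proposition 4.** Let $L=3$ and $R=\{1,2\}$.

(a) ReduceEdge and ReduceWeight can be unsuitable with all $n_l$ arbitrarily large and $q_1,q_2$ arbitrarily small.

(b) After these reductions, layer 1 can have more than three times the modularity of layer 3.

(c) With noise, after RemoveEdge, a partition that is not a layer can have larger modularity than every layer.

*Proof.* When the order matters, layer 1 is reduced first.

(a) Take $p_0=0$, $p_1=p_2<1$ and $n_1>n_2$. By (3), $\beta_1>\beta_2$, so $q_1>q_2$. This persists if $p_1$ is slightly increased. Then $P(\{2\})<P(\{1\})$ and $K(\{2\})<K(\{1\})$. Both $q_j$ tend to zero as all the $n_l$ grow.

(b) Take $p_0=0$, all $n_l=4$, and $(p_1,p_2,p_3)=(1,1,1/20)$. Then $q_2\le q_1=83/320$, so $Z\ge(960/1043)^2(79/80)>0.836$. By (2),

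$$(1-Z)\rho_1=\frac Z3-\frac{237}{1043}>\frac1{20},\qquad (1-Z)\rho_3=\frac Z{79}<\frac1{79}.$$

(c) Take $n_1=n_2=k$ and $p_0>0$, and group the nodes by $x_1+x_2$ modulo $k$. Along an edge of the reduced network chosen in proportion to its weight, $x_1$ and $x_2$ change by independent uniform nonzero residues. The modularity of this partition is therefore $\frac1{k-1}-\frac1k>0$. Meanwhile $Q_1=Q_2=-1/k$, and $Q_3\to0$ as $p_3\to0$. ∎

## 4 Theoretical Analysis on Multiple Layers

We first prove the increase for all monotone methods, and then locate the global maximum.

### 4.1 Monotone Reduction Raises the Modularity

We use the inequality of Harris (1960): two nondecreasing functions of independent bits have nonnegative covariance.

**Theorem 5.** If $K$ is monotone and not constant, then $Q_{W^K}(X_l)>Q_W(X_l)$ for every $l\notin R$.

*Proof.* Let $T$ contain each $j\in R$ independently with probability $1/n_j$. Put

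$$\beta(T)=1-(1-p_0)F(T)\prod_{j\notin R\cup\{l\}}\Bigl(1-\frac{p_j}{n_j}\Bigr),\qquad \beta_K=\frac{\mathbb E[K\beta]}{\mathbb EK}.$$

After division by $\mathbb EK$, the mean weight is $\beta_K$ between the communities of layer $l$, and $\beta_K+p_l(1-\beta_K)$ within them. Thus

$$Q_{W^K}(X_l)=\Bigl(1-\frac1{n_l}\Bigr)\frac{p_l(1-\beta_K)}{n_l\beta_K+p_l(1-\beta_K)},$$

which strictly decreases in $\beta_K$. The unreduced network has $\beta_K=\mathbb E\beta$, so it suffices to show $\operatorname{Cov}(K,\beta)<0$.

The function $\beta$ is nondecreasing, and $\beta(T)>\beta(\emptyset)$ for $T\ne\emptyset$. So $\beta-\varepsilon1_{T\ne\emptyset}$ is nondecreasing for some $\varepsilon>0$. Harris's inequality gives

$$\operatorname{Cov}(K,\beta)\le\varepsilon\operatorname{Cov}(K,1_{T\neq\emptyset})=-\varepsilon\,\mathbb P(T=\emptyset)\bigl(K(\emptyset)-\mathbb EK\bigr)<0.\qquad∎$$

This contains the theorem of Xin et al., since a constant $K$ merely rescales the network. It also covers ReduceEdge and ReduceWeight without any restriction on the parameters.

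### 4.2 The Global Peaks Are Layers

Bounding modularity by the largest $\rho_S$ loses a factor $1+\nu_l$. We recover this factor from the pairs that are separated in every layer. Let $N$ be $\prod_l(1-X_l)$, scaled to have row sums 1. Its eigenvalue on $V_S$ is $N_S=\prod_{j\in S}(-\nu_j)$. Alon et al. (2004) use the same matrix to study independent sets in products of complete graphs.

**Lemma 6.** Let $H$ be layered with $Q^*=\max_lQ_l>0$. Suppose that for some $\sigma>0$,

$$\rho_S\le(1-N_S-\sigma)Q^*\qquad\text{whenever }|S|\ge2.$$

Then $\max_{\mathcal Y}Q_H=Q^*$. Moreover, for each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon,\sigma,n_1,\dots,n_L$, such that every $Y\in\mathcal Y$ with $Q_H(Y)\ge(1-\eta)Q^*$ has the following properties.

(i) $\|Y-\sum_l\alpha_lX_l\|_1\le\varepsilon n^2$ for a probability vector $\alpha$ supported on the layers with $Q_l\ge(1-\varepsilon)Q^*$.

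(ii) If $Y$ is a partition, then moving at most $\varepsilon n$ nodes turns it into one of these layers.

In particular, the maximizing partitions are exactly the layers with $Q_l=Q^*$.

*Proof.* The weights sum to 1 and $\langle N,Y\rangle/n=\sum_SN_Sw_S$. Together with Lemma 3, this gives the identity

$$\begin{aligned}Q^*-Q_H(Y)={}&Q^*\Bigl(\frac{\langle N,Y\rangle}n+w_\perp\Bigr)+\sum_l(1+\nu_l)(Q^*-Q_l)w_l\\&+\sum_{|S|\ge2}\bigl((1-N_S)Q^*-\rho_S\bigr)w_S.\end{aligned}\tag{4}$$

Every term is nonnegative, which proves the first claim.

(i) Suppose there is a sequence of counterexamples with $\eta\to0$. By passing to a subsequence, fix the set of layers with $Q_l<(1-\varepsilon)Q^*$. By (4), their weights $w_l$ tend to zero. So do $w_\perp$, $\langle N,Y\rangle/n$ and all $w_S$ with $|S|\ge2$.

Write $Y$ as the Gram matrix of unit vectors, and let $\bar Y$ be the Gram matrix of their cell averages. The mean squared distance from a vector to its cell average is $w_\perp$, so $\|Y-\bar Y\|_1\le2n^2\sqrt{w_\perp}$. Regard $\bar Y$ as a matrix on $\Omega$ and take a subsequential limit $Y_\infty$. This limit is positive semidefinite and nonnegative, has unit diagonal, and vanishes on pairs of labels that differ in every coordinate.

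Since $w_S=0$ in the limit for $|S|\ge2$, the Gram vectors of $Y_\infty$ have the form $y(x)=y_0+\sum_ly_l(x_l)$, with each $y_l$ of mean zero. The $\{j,l\}$-component of the constant function $\|y(x)\|^2$ is $2\langle y_j(x_j),y_l(x_l)\rangle$, so these inner products vanish. Consequently

$$Y_\infty(x,x')=\sum_lf_l(x_l,x_l')$$

for some functions $f_l$. The sum is zero when all coordinates differ. Hence each $f_l$ is constant off its diagonal, and these constants sum to zero, so we may take them all to be zero. The unit diagonal then makes each $f_l$ a constant $\alpha_l$ on its diagonal, with $\sum_l\alpha_l=1$.

Thus $Y_\infty=\sum_l\alpha_lX_l$. The limit of $w_l$ is $\alpha_l/(1+\nu_l)$, so $\alpha$ is nonnegative and has the required support. This is a contradiction.

(ii) Apply (i) with a much smaller $\varepsilon'$. At least $n^2/|\Omega|$ pairs are together in layer $l$ only, and on them $\sum_j\alpha_jX_j=\alpha_l$. Since $Y$ has entries 0 and 1, each $\alpha_l$ is within $|\Omega|\varepsilon'$ of 0 or 1. Hence $\|Y-X_l\|_1=O(\varepsilon'n^2)$ for some $l$ in the support of $\alpha$. Each community of that layer contains a node whose row in $Y-X_l$ has $\ell_1$ norm $O(\varepsilon'n)$. The part containing this node differs from the community in $O(\varepsilon'n)$ nodes, which proves (ii).

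Taking $\varepsilon<1/n$ gives the last claim. ∎

**Theorem 7.** Let all $n_l\ge3$. In each of the following cases, the partitions that maximize modularity on $W^K$, among all partitions into any number of parts, are exactly the layers with the largest $Q_l$.

(a) $K$ is Equalize. Here $Q_j=0$ for $j\in R$, and the modularities of the unreduced layers are their original values multiplied by a common positive factor. Lemma 6 applies with $\sigma=1/2$.

(b) $K$ is RemoveEdge, $p_0=0$ and $R=[L]\setminus\{l\}$. Here layer $l$ is the unique maximizer.

(c) $K$ is ReduceEdge or ReduceWeight, all $n_l\ge4$, and the mean entry of $W$ is at most $1/2$.

*Proof.* (a) Let $G=(1-p_0)\prod_{l\notin R}(1-p_lX_l)$, whose mean is $g$. Entrywise,

$$W^K=(1-g)\frac{1-FG}{1-gF}=(1-g)\Bigl(1+\sum_{k\ge1}g^{k-1}(g-G)F^k\Bigr).$$

Apply Lemma 3 to $gF^k$ and $GF^k$, and let $\mu_k$ be the mean of $F^k$. For $S\subseteq R$ the two terms cancel. So $W^K$ has mean $1-g$, and $\rho_S=0$ for nonempty $S\subseteq R$. For every other nonempty $S$,

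$$\rho_S=(-1)^{|S|+1}\prod_{l\in S\setminus R}\varphi_l(1-p_l)\sum_{k\ge1}g^k\mu_k\prod_{j\in S\cap R}\varphi_j\bigl((1-p_j)^k\bigr).$$

In particular, for $l\notin R$ and with $T$ the pattern of a random pair,

$$\rho_l=\frac{p_l}{n_l-p_l}\;\mathbb E\,\frac{gF(T)}{1-gF(T)}>0.\tag{5}$$

The second factor does not depend on $l$, so comparison with $R=\emptyset$ proves the claim about the common factor.

If $|S|$ is even, then $\rho_S\le0$ and $1-N_S\ge3/4$. If $|S|\ge3$ is odd, then $1-N_S\ge1$. In that case, since every $\varphi_j\le1/2$, we have $\rho_S\le\frac14\max_l\rho_l\le\frac38Q^*$. Thus Lemma 6 applies with $\sigma=1/2$.

(b) Here $W^K=p_lX_l\prod_{j\ne l}(1-X_j)$, so $\rho_S=\prod_{j\in S\setminus\{l\}}(-\nu_j)$. Hence $Q_l=1-1/n_l\ge2/3$, and $Q_j<0$ for $j\neq l$. For $|S|\ge2$ we have $\rho_S\le\frac14\le\frac38Q^*$ and $1-N_S\ge3/4$. Lemma 6 applies with $\sigma=3/8$.

(c) Appendix A verifies the hypothesis of Lemma 6 with $\sigma=1/21$. ∎

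Thus, once all other layers are equalized, the target is the unique global peak at any noise level and any strengths. In case (c), formula (2) gives an exact criterion: the target $l$ is the unique peak if and only if $Z\zeta_l>Z\zeta_j-\xi_j$ for every $j\ne l$.

## 5 Recovery Results of HICODE

We now run HICODE on the sampled graph. Fix $L$ and $n_1,\dots,n_L\ge3$, and let $n\to\infty$ with $(1+o(1))n/|\Omega|$ nodes in each cell. The probabilities $p_l\in(0,1]$ and $p_0\in[0,1/2]$ may depend on $n$ arbitrarily. Constants in $\lesssim$ and $\asymp$ depend only on $n_1,\dots,n_L$. Put

$$s_l=\frac{np_l^2}{p_l+p_0}.$$

The algorithm does not know the probabilities. In each round, the partitions found so far give each pair an estimated pattern $\hat T_{uv}$. Let $\hat d(T)$ be the mean of $A$ over the ordered pairs with estimated pattern $T$. Equalize gives each edge $uv$ of $A$ the weight $1/\hat d(\hat T_{uv})$. The common numerator is dropped because modularity is invariant under scaling.

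**Definition 8.** A partition of a network is *$\gamma$-good* if its modularity is at least $1-\gamma$ times the maximum, and cannot be increased by moving one node to another part. Given a matching of the communities of layer $l$ to distinct parts $C_1,\dots,C_{n_l}$, with empty parts added if needed, node $u$ is *misplaced* if $u\notin C_{x_l(u)}$.

Every modularity maximizer is $\gamma$-good.

**Theorem 9.** There are $\gamma,c>0$, depending only on $n_1,\dots,n_L$, with the following property. Suppose that $s_l\to\infty$ for $l\in\mathcal D$, and that $s_l$ is bounded for $l\notin\mathcal D$. With probability $1-O(1/n)$, both statements below hold for HICODE with Equalize.

(a) In every run whose base algorithm returns $\gamma$-good partitions, the first $|\mathcal D|$ rounds return one estimate of each layer $l\in\mathcal D$, with at most $ne^{-cs_l}$ misplaced nodes. In particular, the estimate is exact if $cs_l>\log n$.

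(b) A polynomial-time base algorithm, given a constant upper bound on $\max_l n_l$, returns $\gamma$-good partitions in these rounds.

### 5.1 Uniform Concentration

A node misplaced in a dense layer can leave many edges unreduced, and the misplaced nodes depend on $A$. We therefore need bounds that hold for all possible sets of errors.

Fix $R\subsetneq[L]$, define $d(T)$ by (1), and put

$$p=\max_{l\notin R}p_l,\qquad b=d(\emptyset)\asymp p+p_0,\qquad K(T)=b/d(T)\le1.$$

Directly from (1) and Definition 2,

$$W_{uv}\lesssim d(T_{uv}),\qquad |W_{uv}-d(T_{uv})|\lesssim p,\qquad |d(T)-d(T')|\le\sum_{j\in T\triangle T'}p_j.\tag{6}$$

Let $h(m)=m\log(en/m)$, with $h(0)=0$. This function increases on $[0,n]$. For $1\le m\le n$, let $\|H\|_{(m)}$ be the maximum of $|a^\top Ha'|$ over $a,a'\in[-1,1]^n$ such that $a$ has at most $m$ nonzero entries, and $a'$ is constant on each cell outside some set of at most $m$ nodes. For $m=n$ these two conditions are vacuous. Grothendieck's inequality, used for community detection by Guédon and Vershynin (2016), gives

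$$|\langle H,Y\rangle|\le2\|H\|_{(n)}\qquad(Y\in\mathcal Y).\tag{7}$$

Let $E^T_{uv}=(A_{uv}-W_{uv})1_{T_{uv}=T}$. For node sets $(M_j)_{j\in R}$ of sizes $m_j$, let $I_{uv}$ be the set of $j$ such that $M_j$ contains $u$ or $v$, and put

$$\Delta_{uv}=\max_{T:\,T\triangle T_{uv}\subseteq I_{uv}}|K(T)-K(T_{uv})|,\qquad \Lambda=\sum_{j\in R}\bigl(np_jm_j+h(m_j)\bigr).$$

**Lemma 10.** With probability $1-O(1/n)$, simultaneously for all $R$, $T$, $m$ and $(M_j)$,

$$\|E^T\|_{(m)}\lesssim\sqrt{mn\,d(T)h(m)}+h(m),\tag{8}$$

$$\sum_{u,v}\Delta_{uv}(A_{uv}+W_{uv})\lesssim\Lambda.\tag{9}$$

*Proof.* Once the two sets of $m$ nodes are chosen, $a$ and $a'$ range over cubes, so the maximum is attained at vertices. In total there are at most $\binom nm^22^{2m+|\Omega|}=e^{O(h(m))}$ choices. For each choice, the diagonal contributes at most $m\le h(m)$. The rest is a sum of independent centered variables bounded by 2, with variance $O(mn\,d(T))$. Bernstein's inequality and a union bound give (8) for this $m$ with failure probability at most $e^{-2h(m)}\le n^{-2}$. Now sum over $m$.

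Next, since $b\le d(T)$, we have $|K(T)-K(T_{uv})|\le|d(T)-d(T_{uv})|/d(T_{uv})$. By (6),

$$\sum_{u,v}\Delta_{uv}W_{uv}\lesssim\sum_{u,v}\sum_{j\in I_{uv}}p_j\le2n\sum_jp_jm_j.$$

A sum of independent $[0,1]$ variables exceeds twice its mean by $t$ with probability at most $e^{-t}$. Apply this to $\sum_{u<v}\Delta_{uv}A_{uv}$ with $t=(L+2)\sum_jh(m_j)$. There are at most $e^{\sum_jh(m_j)}$ families with given sizes, and at most $(n+1)^L$ size vectors. If some $m_j$ is nonzero, then $\sum_jh(m_j)\ge\log n$, and otherwise $\Delta=0$. A union bound proves (9). ∎

### 5.2 Each Round Finds a New Layer

*Proof of Theorem 9(a).* Work on the event of Lemma 10, with $n$ large, and use induction on the rounds. The hypothesis is that the earlier rounds have estimated distinct layers forming a set $R\subsetneq\mathcal D$, with misplaced sets $M_j$ such that

$$m_j\le ne^{-cs_j}\quad\text{and}\quad p_j\gtrsim p\qquad(j\in R).$$

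The constant $c$ may decrease in each of the at most $L$ rounds.

Put $s=np^2/b$. Then $s\to\infty$ and $s\lesssim np$. From $p_j\gtrsim p$ we get $s_j/s\gtrsim p_j/p\gtrsim1$. Hence, for some $c'>0$,

$$\frac{\Lambda}{n^2p}\lesssim\sum_{j\in R}s_je^{-cs_j}\le e^{-c's}=o(1).\tag{10}$$

Let $H=W^K$ and $B=H-bJ$. By (6), the entries of $H$ are $O(b)$ and those of $B$ are $O(p)$. Deleting $o(n)$ nodes leaves a balanced set $V'$, on which $B$ is the modularity matrix of $H$. So $B$ has row sums $o(np)$. Let $Q_l,\rho_l,Q^*$ refer to this balanced network. The expectation in (5) lies between $\mathbb P(T=\emptyset)g/b$ and $g/b$, and $g\asymp1$. Thus

$$Q_l\asymp p_l/b\quad(l\notin R),\qquad Q^*\asymp p/b.\tag{11}$$

**Step 1: the estimated densities.** We claim that $\hat d(T)/d(T)=1+o(p/b)$. Note that $\hat T_{uv}\triangle T_{uv}\subseteq I_{uv}$. Let $\mathcal S$ be the set of pairs with estimated pattern $T$. It differs in $o(n^2)$ pairs from the set of pairs in $V'$ with true pattern $T$, so $|\mathcal S|\asymp n^2$. Sum the following identity over $\mathcal S$:

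$$A_{uv}-d(T)=(A_{uv}-W_{uv})+(W_{uv}-d(T_{uv}))+(d(T_{uv})-d(T)).$$

The second term is $O(p)$ and sums to zero over the pairs in $V'$ with true pattern $T$, so it contributes $o(n^2p)$. The third contributes $O(\Lambda)$ by (6). Split the first according to the true pattern $T'$.

- If $d(T')\le2d(T)$, expand the indicator of $\mathcal S$ as a signed sum of at most $2^L$ partition matrices, namely common refinements of the estimates. By (7) and (8), the contribution is $O(n\sqrt{nd(T)})$.
- If $d(T')>2d(T)$, these pairs have $\Delta_{uv}\ge b/(2d(T))$. By (9), the contribution is $O(\Lambda d(T)/b)$.

Divide by $|\mathcal S|d(T)$ and use $d(T)\ge b$. The relative error is $o(p/b)+O((nb)^{-1/2})+O(\Lambda/(n^2b))$. The claim follows from (10) and $(nb)^{-1/2}=(p/b)/\sqrt s$.

**Step 2: the reduced network.** Scale the input of the base algorithm by $b$. It becomes

$$\hat A_{uv}=(1+e_{\hat T_{uv}})K(\hat T_{uv})A_{uv},\qquad e_T=o(p/b).$$

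Define $A'$ by the same formula with $T_{uv}$ in place of $\hat T_{uv}$. Then $\hat A-A'$ is supported on pairs meeting $U=\bigcup_jM_j$, and

$$|\hat A_{uv}-A'_{uv}|\lesssim\bigl(\Delta_{uv}+(p/b)K(T_{uv})\bigr)A_{uv}.$$

By (8) and $K(T)^2d(T)\le b$, the sum of $K(T_{uv})A_{uv}$ over these pairs is $O(|U|nb+h(|U|))$. Also $h(|U|)\le\sum_jh(m_j)$, $p\lesssim b$ and $p\lesssim p_j$. With (9), this gives $\|\hat A-A'\|_1\lesssim\Lambda$.

The matrix $A'-H$ is $\sum_T(1+e_T)K(T)E^T$ plus a matrix with entries $o(p)$. So (8) yields, uniformly in $m$,

$$\|\hat A-H\|_{(m)}\lesssim\psi(m):=o(mnp)+\sqrt{mnb\,h(m)}+h(m)+\Lambda.$$

In particular, $\psi(n)=o(n^2p)$.

**Step 3: its modularity matrix.** Write $\hat B=B(\hat A)$, $D=\hat A-bJ$, $r=D\mathbf 1$ and $t=\mathbf 1^\top r$. Expanding Definition 1 gives

$$\hat B-D=\frac{btJ-bn(\mathbf 1r^\top+r\mathbf 1^\top)-rr^\top}{bn^2+t}.$$

Since $D=B+(\hat A-H)$, we have $|t|\le\|r\|_1=o(n^2p)$. Also $|a^\top r|\lesssim\psi(m)$ whenever $a\in[-1,1]^n$ has at most $m$ nonzero entries. Substituting these bounds gives

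$$\|\hat B-B\|_{(m)}\lesssim\psi(m).\tag{12}$$

**Step 4: the output is near a new layer.** Let $Q^\circ(Y)$ be the modularity of $Y$ on $H$, with both restricted to $V'$. By (7), (11), (12) and the bound on the entries of $B$,

$$Q_{\hat A}(Y)=Q^\circ(Y)+o(Q^*)\qquad\text{uniformly for }Y\in\mathcal Y.\tag{13}$$

A $\gamma$-good partition therefore has $Q^\circ\ge(1-2\gamma)Q^*$. Fix a small constant $\varepsilon$, and choose $\gamma$ using Lemma 6(ii) and Theorem 7(a). The output then has a set $M$ of $m\le\varepsilon n$ misplaced nodes for some layer $l$ with $Q_l\ge Q^*/2$. Hence $l\notin R$, and (11) gives $p_l\asymp p$. It follows that $s_l\asymp s$ and $l\in\mathcal D$.

**Step 5: the error is exponentially small.** Assume $m\ge1$. Let $C(u)$ be the part containing $u$. For any matrix $\Theta$, write $\Theta(u,C)=\sum_{v\in C}\Theta_{uv}$ and

$$\Gamma(\Theta)=\sum_{u\in M}\bigl[\Theta(u,C_{x_l(u)})-\Theta(u,C(u))\bigr].$$

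Moving a node $u\in M$ to $C_{x_l(u)}$ does not increase the modularity. Summing these inequalities gives

$$\Gamma(\hat B)+\sum_{u\in M}\hat B_{uu}\le0.\tag{14}$$

Give the parts independent uniform signs $\tau_C$, and set $a_u=(\tau_{C_{x_l(u)}}-\tau_{C(u)})/2$ and $a'_v=\tau_{C(v)}$. Outside $M$, the vector $a$ vanishes and $a'$ is constant on cells. Moreover $\Gamma(\Theta)=2\,\mathbb E\,a^\top\Theta a'$. So (12) gives $|\Gamma(\hat B)-\Gamma(B)|\lesssim\psi(m)$, whatever the number of parts. Taking instead $a=a'$ to be independent signs on $M$ and zero elsewhere gives $|\sum_{u\in M}\hat B_{uu}|\lesssim mp+\psi(m)$.

Let $P_i$ be community $i$ of layer $l$. By Section 2.4,

$$B(u,P_i)=nb\rho_l\bigl(1_{x_l(u)=i}-1/n_l\bigr)+o(np).$$

Each $C_i\triangle P_i$ lies in $M$, and so does each unmatched part. Every summand of $\Gamma(B)$ is therefore at least $nbQ_l-o(np)-O(\varepsilon np)$. For small $\varepsilon$, this gives $\Gamma(B)\gtrsim mnp$. Inserting these bounds in (14) and absorbing the terms $o(mnp)$, we obtain

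$$mnp\lesssim\sqrt{mnb\,h(m)}+h(m)+\Lambda.$$

If $\Lambda$ is the largest term on the right, then $m\lesssim ne^{-c's}$ by (10). Otherwise $\log(en/m)\gtrsim\min(np^2/b,np)\gtrsim s$. In both cases $m\le ne^{-cs_l}$ after decreasing $c$. Adding $l$ to $R$ does not increase $p$, so the induction is complete. ∎

### 5.3 A Polynomial-time Base Algorithm

The base algorithm has three steps. The second is needed because the relaxation can mix layers of nearly equal modularity.

1. Find $Y\in\mathcal Y$ maximizing $Q_{\hat A}$ to within $1/n$, by semidefinite programming.
2. For each $k$ up to the given bound and each tuple of nodes $z_1,\dots,z_k$, assign every node $u$ to an index $i$ maximizing $Y_{uz_i}$. Keep the resulting partition with the largest modularity.
3. Move single nodes while this increases the modularity.

*Proof of Theorem 9(b).* We argue within the induction above, so (13) is available. Since $1/n=o(Q^*)$, we have $Q^\circ(Y)=(1-o(1))Q^*$. For any fixed $\varepsilon>0$ and large $n$, Lemma 6(i) gives $\|Y-\sum_j\alpha_jX_j\|_1\le2\varepsilon n^2$. Choose $l$ with $\alpha_l\ge1/L$, so that $Q_l\ge(1-\varepsilon)Q^*$.

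Take $n_l$ cells whose labels differ only in coordinate $l$. The cell with $x_l=i$ contains a node $z_i$ whose column in $Y-\sum_j\alpha_jX_j$ has $\ell_1$ norm $O(\varepsilon n)$. The number $\sum_j\alpha_jX_j(u,z_i)$ is $\alpha_l1_{x_l(u)=i}$ plus a term independent of $i$. So this tuple misplaces only $O(\varepsilon n)$ nodes of layer $l$. The entries of $B$ are $O(p)$, so by (11) and (13) its partition has modularity at least $(1-O(\varepsilon))Q^*$. The maximum is $(1+o(1))Q^*$. For small $\varepsilon$, the final output is therefore $\gamma$-good.

The weights $1/\hat d(T)$ take at most $2^L$ values, each a ratio of integers at most $n^2$. After clearing denominators, the total weight is an integer $w=n^{O(1)}$, and the modularity of every partition is a multiple of $w^{-2}$. Thus the third step makes polynomially many moves. ∎

### 5.4 The Error Exponent Is Optimal up to a Constant

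The lower bound reduces recovery to testing one node, as Zhang and Zhou (2016) do for a single layer. We take the labels to be independent and uniform, so that the cell sizes satisfy our assumption with high probability.

**Proposition 11.** Let $p_0,p_l\le1/2$. Any estimator misplaces, in expectation and under the best matching, at least $(n-1)e^{-6s_l}/(4n_l)$ nodes of layer $l$.

*Proof.* Fix $u\ne v$ and reveal all label coordinates except $x_l(u)$. Compare the value $x_l(u)=x_l(v)$ with one other value. Only edges at $u$ change their law. Each such edge is the logical OR of a bit with fixed law and an independent bit whose mean switches between $p_0$ and $p'=p_0+p_l(1-p_0)$. The Hellinger affinity of its two laws is therefore at least

$$1-\tfrac12\bigl(\sqrt{p'}-\sqrt{p_0}\bigr)^2-\tfrac12\bigl(\sqrt{1-p'}-\sqrt{1-p_0}\bigr)^2\ge1-\frac{p_l^2}{p_l+p_0}-\frac{p_l^2}2\ge1-\frac{3s_l}{2n}\ge e^{-3s_l/n}.$$

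The two laws of the graph thus have affinity at least $e^{-3s_l}$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. Hence any guess of $X_l(u,v)$ is wrong with probability at least $e^{-6s_l}/(2n_l)$. A partition with $m$ misplaced nodes is wrong on at most $2mn$ ordered pairs, and summing over pairs proves the bound. ∎

So the layers outside $\mathcal D$ cannot be recovered with $o(n)$ errors by any method.

## 6 Conclusion

Every nonconstant monotone reduction raises the modularity of an unreduced layer. The original reducing methods can still leave that layer hidden, whereas Equalize makes the strongest unreduced layers the only global maximizers. With Equalize, HICODE finds every recoverable layer from the sampled graph, with no condition on the ratios between the strengths of the layers.

Our recovery theorem fixes the numbers of layers and communities, and it uses only the identification stage. It remains open whether these numbers can grow with $n$, and whether the refinement stage of HICODE can attain the best constant in the exponent.

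## Appendix A.

*Proof of Theorem 7(c).* Use the notation of (2). Put $\delta_j=Z\zeta_j-\xi_j$ and $\delta=\max_j\delta_j$. An unreduced layer has $\xi_j=0$, so $\delta>0$. Since $n_j\ge4$, we have $\zeta_j\le1/3$ and $(1-Z)Q^*\ge\frac34\delta$.

For $j\in R$, take the network on which $q_j$ is measured, reduce layer $j$ in it, and let $Z_j$ be the resulting value of $Z$. Layer $j$ has modularity zero there, so $\xi_j=Z_j\zeta_j$ by (2). Each $\theta_i$ is decreasing, and the unreduced value of $Z$ is one minus the mean of $W$. Hence

$$\tfrac12\le Z_j\le Z<1,\qquad \delta_j=\zeta_j(Z-Z_j).$$

It follows that $\Phi_S=Z\prod_{j\in S}\zeta_j-\prod_{j\in S}\xi_j$ is nonnegative for nonempty $S$. So for even $|S|\ge2$ we have $\rho_S\le0$, while $1-N_S\ge8/9$. For odd $k=|S|\ge3$ we show that $\Phi_S\le\frac57\delta$. This gives $\rho_S\le\frac{20}{21}Q^*$, which suffices because $1-N_S\ge1$.

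If $S$ contains an unreduced layer, then $\Phi_S\le\delta/9$. Otherwise $\Phi_S=(Z-\prod_SZ_j)\prod_S\zeta_j$. Using $Z^k-\prod_SZ_j\le Z^{k-1}\sum_S(Z-Z_j)$, we get

$$\Phi_S\le k(Z/3)^{k-1}\delta+Z(1-Z^{k-1})\prod_{j\in S}\zeta_j.\tag{15}$$

To bound the last term, define

$$t_j=1-\frac{\theta_j(1)}{\theta_j(q_j)}=\frac{p_j(n_j-1)(1-q_j)}{n_j(n_j-1+q_j-p_jq_j)}\le\frac14.$$

Substituting the definitions of $\xi_j$ and $\zeta_j$ shows that

$$t_j=\frac{(n_j-1+q_j)^2}{n_j^2q_j}\,(n_j-1)\,\xi_j(\zeta_j-\xi_j).$$

The first factor is at least 1, since it decreases on $(0,1]$ and equals 1 at $q_j=1$. Therefore

$$t_j\ge3\zeta_j^2Z_j(1-Z_j)\ge3\zeta_j^2Z(1-Z).$$

Let $i$ be the first member of $S$ to be reduced, or any member if all factors are measured on $W$. Let $j,j'$ be two other members. Neither is reduced in the network defining $Z_i$, so $Z_i/Z\le(1-t_j)(1-t_{j'})$. Since $t_jt_{j'}\le(t_j+t_{j'})/8$,

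$$\delta\ge\zeta_i(Z-Z_i)\ge\tfrac78\zeta_iZ(t_j+t_{j'})\ge\tfrac{21}4Z^2(1-Z)\zeta_i\zeta_j\zeta_{j'}.$$

Combining this with (15) gives

$$\frac{\Phi_S}\delta\le k\Bigl(\frac Z3\Bigr)^{k-1}+\frac4{21}\,3^{3-k}\,\frac{1-Z^{k-1}}{Z(1-Z)}.$$

For $k=3$ the right side is $Z^2/3+4(1+Z)/(21Z)$. This is convex on $[1/2,1]$, with endpoint values $55/84$ and $5/7$. For $k\ge5$ it is at most

$$k3^{1-k}+\tfrac8{21}(k-1)3^{3-k}\le\tfrac5{81}+\tfrac{32}{189}<\tfrac57.\qquad∎$$
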